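# Uniform Entropy under Integration and Change of Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the uniform entropy of a class of functions obtained by integrating out one variable. A bound of van der Vaart and van der Laan (2006) trades the size of the envelope function against a power of the radius $\varepsilon$. We show that the power can be removed while keeping the natural envelope. For $1\le t\le r<\infty$, the uniform $L_r$-entropy of the integrated class at a universal multiple of $\varepsilon$ is at most a universal multiple of $(r/t)^2$ times the uniform $L_t$-entropy of the original class at $\varepsilon$. An example built from random graphs shows that the order $(r/t)^2$ cannot be improved. In particular, the uniform entropies for any two norms $L_p$ with $1\le p<\infty$ are equivalent at every scale, up to constant factors in radius and value, without any regularity condition on the class. The proof combines random sampling with a container argument.

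## 1 Introduction

The uniform entropy of a nonempty class $\mathcal F$ of real functions with finite envelope function $F$ is

$$H_p(\varepsilon,\mathcal F,F)=\log\sup_Q N\big(\varepsilon\|F\|_{Q,p},\mathcal F,L_p(Q)\big),\qquad 1\le p<\infty .$$

Here $N$ is the minimal number of closed balls of the given radius needed to cover $\mathcal F$, and $Q$ ranges over the finitely supported probability measures with $\|F\|_{Q,p}>0$. The entropy is zero if there is no such $Q$. Applications usually require carrying a bound on this quantity through a number of operations on the class.

One such operation arises in van der Vaart and van der Laan (2006), who estimate a survival distribution from current status data and must integrate an estimated conditional distribution against a kernel. For a measurable function $f$ on $\mathcal X\times\mathcal Y$ and a probability measure $R$ on $\mathcal Y$, set

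$$\tilde f(x)=\int f(x,y)\,dR(y),\qquad \tilde F_s(x)=\Big(\int F^s(x,y)\,dR(y)\Big)^{1/s},$$

and let $\tilde{\mathcal F}=\{\tilde f:f\in\mathcal F\}$. Their Lemma 5.2, which interpolates between results of Sherman (1994) and Ghosal et al. (2000), states that

$$H_r(2\varepsilon,\tilde{\mathcal F},\tilde F_s)\le H_t(\varepsilon^{r/s},\mathcal F,F),\qquad 1\le s\le r\wedge t. \tag{1.1}$$

They call the power $\varepsilon^{r/s}$ "disconcerting". For $r=t=2$ the natural envelope $\tilde F=\tilde F_1$ turns an entropy bound $\varepsilon^{-V}$ into $\varepsilon^{-2V}$. The choice $s=2$ preserves the entropy, but in their application gives an envelope that diverges as the bandwidth tends to zero. In this paper we determine how far the power in (1.1) can be removed.

The power has two sources. The first is the integration, and this turns out to be harmless: for $t\ge r$ a change of measure gives (1.1) with the natural envelope and no power. The second is the passage from $L_t$ to a stronger norm $L_r$. This is present even if $\mathcal Y$ is a single point, and it is the substance of the problem. We prove that, for universal constants $K$ and $K'$,

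$$H_r(K\varepsilon,\mathcal F,F)\le K'\Big(\frac rt\Big)^2H_t(\varepsilon,\mathcal F,F),\qquad 1\le t\le r<\infty, \tag{1.2}$$

for every class and every $\varepsilon>0$. The indicators of intervals, with entropy of order $p\log(1/\varepsilon)$, would suggest a factor $r/t$. However, we construct a single class with

$$H_p(\varepsilon,\mathcal F,1)\asymp p^2\log^2(1/\varepsilon),\qquad p\ge1,\quad 0<\varepsilon\le e^{-8p}.$$

Thus the square in (1.2) is necessary, whatever the value of $K$.

The closest earlier results compare entropy with the combinatorial (fat-shattering) dimension $v(\varepsilon)$ of a class bounded by 1. Mendelson and Vershynin (2003) bound the uniform $L_r$-entropy by a multiple of $v(c\varepsilon)\log(2/\varepsilon)$. Since the dimension is in turn bounded by the uniform $L_1$-entropy at a comparable scale, this gives (1.2) with an extra factor $\log(2/\varepsilon)$ and constants depending on $r$. Rudelson and Vershynin (2006) remove the logarithm in the entropy integral. They also remove it at individual scales if the dimension is replaced by a majorant that satisfies $v(a\varepsilon)\le v(\varepsilon)/2$ for some fixed $a$ and all $\varepsilon$.

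It is therefore known that a bound of order $\varepsilon^{-V}$ carries over from one norm to another. What is new in (1.2) is that it needs neither a logarithm nor a regularity condition, uses a single scale, and has the sharp dependence on $r/t$. It cannot be obtained by equating entropy with dimension, as the intervals show. Our proof instead uses the idea of containers, due to Balogh et al. (2015) and Saxton and Thomason (2015), in a form close to the hard-core model approach of Campos and Samotij (2024).

The paper is organized as follows. Section 2 gives (1.2), the example, and a consequence for classes of sets. Section 3 treats integrated classes. Section 4 contains the combinatorial lemmas used in the proof of (1.2).

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. A set is *$\varepsilon$-separated* if its distinct members are at distance strictly greater than $\varepsilon$. A maximal $\varepsilon$-separated set gives a cover of radius $\varepsilon$, and a ball of radius $\varepsilon$ contains at most one member of a $2\varepsilon$-separated set. For a vector $z$ and an index set $T$ we write $z^T=\prod_{i\in T}z_i$.

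## 2 Change of Norm

Let $\mathcal F/F$ be the class of functions $f/F$ on the set $\{F>0\}$. The measures $F^p\,dQ/QF^p$ range over all finitely supported probability measures on this set, and hence

$$H_p(\varepsilon,\mathcal F,F)=H_p(\varepsilon,\mathcal F/F,1). \tag{2.1}$$

In particular, the uniform entropy is nondecreasing in $p$.

We use the sampling argument of Dudley (1978) twice. A set of $Q$-probability greater than $\delta$ is missed by a sample of size $\lceil 2\delta^{-1}\log N\rceil$ from $Q$ with probability at most $N^{-2}$. This permits a union bound over all pairs from $N$ functions.

### 2.1 Upper Bound

**Theorem 2.1** *Inequality (1.2) holds for every class $\mathcal F$ with finite envelope $F$, every $\varepsilon>0$ and all $1\le t\le r<\infty$, with $K=2^{51}$ and $K'=10^4$.*

We have not tried to optimize the two constants.

**Proof.** Let $\mathcal G$ be the class of functions $f/(\varepsilon F)$ on $\{F>0\}$, and set

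$$m_0=\log\sup_Q N\big(1,\mathcal G,L_t(Q)\big)=H_t(\varepsilon,\mathcal F,F).$$

We may assume that $m_0<\infty$. If $m_0=0$, then the Dirac measures show that $\mathcal G$ has diameter at most 2 in the uniform norm, and the left side of (1.2) vanishes. Thus we may also assume that $m_0\ge\log 2$.

Set $a_j=2^{48+j}$ for $j\ge0$. Fix $Q$, and let $f_1,\dots,f_N\in\mathcal G$, with $N\ge2$, be $5a_0$-separated in $L_r(Q)$. As $5a_0\le K$, it suffices to show that $\log N\le K'(r/t)^2m_0$.

For the absolute difference $u$ of two of these functions,

$$(5a_0)^r<Qu^r\le(4a_0)^r+\sum_{j\ge0}(8a_j)^r\,Q(u>4a_j).$$

Because $\sum_j(8/a_j)^r\le1$, there is a level $j$ with $Q(u>4a_j)>a_j^{-2r}$. Choose one such level for every pair. For each of the finitely many chosen levels, draw a sample from $Q$ of size

$$n_j=\lceil2a_j^{2r}\log N\rceil\le4a_j^{2r}\log N.$$

Index all sampled points as $(x_i:i\in\Omega)$, and put $h_i=a_j$ if $x_i$ belongs to the sample of level $j$. By the sampling argument there is a realization for which the $N$ vectors

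$$\big(f_k(x_i)/h_i:i\in\Omega\big),\qquad k=1,\dots,N,$$

are 4-separated in the maximum norm. Let $\mathcal A$ be the set of these vectors.

We apply Lemma 4.3 (below) to $\mathcal A$, with

$$w_i=h_i^{-t/8},\qquad J=\lceil32r/t\rceil,\qquad m=\max\big(1,\,m_0,\,8^{1-J}\log N\big).$$

We have $w_i\le1/64$, and hence $5h_i^{-t/2}=5w_i^4\le w_i^3$. The first condition in (4.1) therefore follows from Lemma 4.1. Because $2r\le Jt/16$ and $t\ge1$,

$$\sum_{i\in\Omega}w_i^J\le4\log N\sum_{j\ge0}a_j^{2r-Jt/8}\le4\log N\sum_{j\ge0}a_j^{-J/16}\le8^{1-J}\log N,$$

which gives the second condition.

Each set of the partition provided by the lemma contains at most one vector, so that $\log N\le5J(J+1)m$. Since $5J(J+1)8^{1-J}<1$ for $J\ge32$, the maximum defining $m$ is not attained at its third entry. Thus $m\le m_0/\log2$. Finally, $5J(J+1)\le5\cdot33\cdot34\,(r/t)^2$, and $5\cdot33\cdot34/\log2<10^4$. ∎

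### 2.2 Lower Bound

**Theorem 2.2** *There is a countable class $\mathcal F$ of functions from a countable set to $[0,1]$ such that, for all $p\ge1$ and $0<\varepsilon\le e^{-8p}$,*

$$H_p(\varepsilon,\mathcal F,1)\asymp p^2\log^2(1/\varepsilon).$$

*Consequently, if $1\le t\le r<\infty$ and $H_r(K_1\varepsilon,\mathcal F,1)\le K_2H_t(\varepsilon,\mathcal F,1)$ along some sequence $\varepsilon\to0$, for positive constants that may depend on $r$ and $t$, then $K_2\gtrsim(r/t)^2$.*

**Proof.** For $k\ge1$ let $V_k$ be a set of $8^k$ vertices, and join each pair independently with probability $1/2$. By Hoeffding's inequality, a given set of $v>64k$ vertices has edge density outside $[1/4,3/4]$ with probability at most $2e^{-v(v-1)/16}\le2e^{-4kv}$. Because $\sum_{v>64k}2(8e^{-4})^{kv}<1$, we can fix a graph on $V_k$ in which every set of more than $64k$ vertices has density in $[1/4,3/4]$.

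Call a set of vertices homogeneous if it is a clique or an independent set, and let $\mathcal C_k$ be the class of homogeneous sets of size $k$. Every set of $4^k$ vertices contains a member of $\mathcal C_k$ (Erdős and Szekeres, 1935). By double counting, as in Erdős (1962),

$$2^{k^2}\le\binom{8^k}{k}\Big/\binom{4^k}{k}\le|\mathcal C_k|\le8^{k^2}. \tag{2.2}$$

Next we show that a small set of vertices has few homogeneous subsets. Let $c(v)$ be the largest number of cliques, including the empty one, in a set of at most $v$ vertices. As long as more than $64k$ vertices of such a set remain, we can delete a vertex with at most $3v/4$ neighbors among those remaining. That vertex lies in at most $c(3v/4)$ of the remaining cliques. Hence

$$c(v)\le2^{64k}+v\,c(3v/4).$$

By induction on $j$, it follows that $c(v)\le2^{64k}(v+1)^j$ whenever $(3/4)^jv\le64k$. For $v\ge1$ we may take $j=\lfloor4\log v\rfloor$. The same argument applies to the complementary graph. Thus a set of at most $v$ vertices has at most $2^{64k+1}\exp\big(4\log^2(v+1)\big)$ homogeneous subsets.

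Suppose that $N\ge2$ members of $\mathcal C_k$ satisfy $Q(A\triangle B)>\delta$ pairwise, for some $Q$ and $0<\delta<1$. By (2.2) and the sampling argument, they have distinct intersections with some set of at most $6k^2/\delta$ vertices. These intersections are homogeneous, whence

$$\log N\le(64k+1)\log2+4\log^2(7k^2/\delta)\lesssim k+\log^2(1/\delta). \tag{2.3}$$

On the disjoint union of the sets $V_k$ define

$$\mathcal F=\bigcup_{k\ge1}\mathcal F_k,\qquad\mathcal F_k=\big\{e^{-\sqrt k}\,1_A:A\in\mathcal C_k\big\}.$$

Let $L=\log(1/\varepsilon)\ge8p$. The classes $\mathcal F_k$ with $k\ge L^2$ all lie in the ball of radius $\varepsilon$ around zero. For each of the fewer than $L^2$ remaining classes, (2.3) with $\delta=\varepsilon^p$ bounds the logarithm of the $L_p(Q)$-covering number by a multiple of $L^2+p^2L^2$. This proves that $H_p(\varepsilon,\mathcal F,1)\lesssim p^2L^2$.

For the converse take $k=\lfloor pL/8\rfloor\ge pL/16$, and let $Q$ be uniform on $V_k$. Since $\sqrt k\le L/8$, distinct members of $\mathcal F_k$ are at $L_p(Q)$-distance at least

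$$e^{-\sqrt k}\,8^{-k/p}\ge e^{-(1+\log8)L/8}>2\varepsilon.$$

By (2.2) it follows that $H_p(\varepsilon,\mathcal F,1)\ge k^2\log2\gtrsim p^2L^2$. The last assertion of the theorem follows because $\log(K_1\varepsilon)/\log\varepsilon\to1$. ∎

### 2.3 Classes of Sets

For indicator functions a change of norm is a change of scale. The preceding results then determine how fast the uniform entropy can grow between two scales. Related questions about the number of traces of a set system are studied by Bukh and Goaoc (2019) and Alon et al. (2019).

For a class $\mathcal C$ of sets, let $\phi_{\mathcal C}(x)$ be the logarithm of the largest number of members that satisfy $Q(A\triangle B)>e^{-x}$ pairwise for some $Q$.

**Corollary 2.3** *For $y\ge x\ge38$, with the supremum taken over all VC classes with at least two members,*

$$\sup_{\mathcal C}\frac{\phi_{\mathcal C}(y)}{\phi_{\mathcal C}(x)}\asymp\min\Big(\frac{y^2}{x^2},\,y\Big).$$

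**Proof.** Apply Theorem 2.1 to the indicators of the sets in $\mathcal C$, with $\varepsilon=e^{-38}$, $t=x/38$ and $r=y$. Because $2K\varepsilon\le e^{-1}$,

$$\phi_{\mathcal C}(y)\le H_r(K\varepsilon,\mathcal C,1)\lesssim(y/x)^2H_t(\varepsilon,\mathcal C,1)\le(y/x)^2\phi_{\mathcal C}(x).$$

If $\mathcal C$ has VC dimension $d\ge1$, then $\phi_{\mathcal C}(y)\lesssim dy$ (Dudley, 1978; Haussler, 1995). The Gilbert–Varshamov bound on a shattered set gives $d\lesssim\phi_{\mathcal C}(x)$. This proves the upper bound.

For the lower bound take $\mathcal C=\mathcal C_k$ with $k=\lfloor y/3\rfloor$. Since $8^{-k}>e^{-y}$, (2.2) gives $\phi_{\mathcal C}(y)\gtrsim y^2$, while (2.3) gives $\phi_{\mathcal C}(x)\lesssim y+x^2$. ∎

Thus the classical bound through the VC dimension gives the right order for $y\ge x^2$, and Theorem 2.1 gives it for $y\le x^2$.

## 3 Integrated Classes

We return to the setting of (1.1). The members of $\mathcal F$ and the finite envelope $F$ are measurable functions on $\mathcal X\times\mathcal Y$, and we assume that $\tilde F$ is finite.

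**Theorem 3.1** *For all $1\le r,t<\infty$ and $\varepsilon>0$,*

$$H_r(2\varepsilon,\tilde{\mathcal F},\tilde F)\le H_t(\varepsilon,\mathcal F,F),\qquad\text{if }t\ge r, \tag{3.1}$$

$$H_r(2K\varepsilon,\tilde{\mathcal F},\tilde F)\le K'(r/t)^2H_t(\varepsilon,\mathcal F,F),\qquad\text{if }t\le r. \tag{3.2}$$

*In a bound valid for all classes, the factor $(r/t)^2$ in (3.2) is optimal up to a universal constant. This remains so if $K$ may depend on $r$ and $t$, and $\tilde F$ is replaced by any of the larger envelopes $\tilde F_s$.*

**Proof.** Let $Q$ be finitely supported on $\mathcal X$ with $Q\tilde F^r>0$, and let $\tilde f_1,\dots,\tilde f_N$ be $2\varepsilon\|\tilde F\|_{Q,r}$-separated in $L_r(Q)$. Define a probability measure on $\{F>0\}$ by

$$dP(x,y)=\frac{\tilde F^{r-1}(x)\,F(x,y)}{Q\tilde F^r}\,dQ(x)\,dR(y).$$

If $\tilde F(x)>0$, then Jensen's inequality for the probability measure $F(x,\cdot)\,dR/\tilde F(x)$ gives

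$$|\tilde f_j-\tilde f_k|^r(x)\le\tilde F^{r-1}(x)\int_{F>0}\Big|\frac{f_j-f_k}{F}\Big|^r(x,y)\,F(x,y)\,dR(y).$$

If $\tilde F(x)=0$, then the left side vanishes. Integrating with respect to $Q$, we see that the functions $f_k/F$ are $2\varepsilon$-separated in $L_r(P)$. They are bounded and finite in number, so by the law of large numbers they are also $2\varepsilon$-separated under some empirical measure of $P$. In view of (2.1),

$$H_r(2\varepsilon,\tilde{\mathcal F},\tilde F)\le H_r(\varepsilon,\mathcal F,F).$$

Now (3.1) follows by monotonicity in the norm, and (3.2) follows from Theorem 2.1.

For optimality take the class of Theorem 2.2, viewed as functions that do not depend on $y$, and $F=1$. Then $\tilde{\mathcal F}=\mathcal F$ and $\tilde F_s=1$ for every $s$. ∎

For $t<r$ the bounds (1.1) and (3.2) complement each other. Given an $L_t$-entropy bound of order $\log^a(1/\varepsilon)$, inequality (1.1) with $s=t$ costs a factor $(r/t)^a$, and (3.2) costs a factor of order $(r/t)^2$. Thus (1.1) remains useful for the smallest classes. The class of Theorem 2.2 lies at the crossing point $a=2$ and attains both bounds up to universal constants.

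**Example (Kernel smoothing).** Let $\mathcal F$ be a class of functions $f(c,l)$ with values in $[0,1]$, taken countable to avoid questions of measurability. Let $k_b$ be a probability kernel with bandwidth $b$, and let $\mathbb G_n$ be the empirical process of a random sample of covariates. Apply Theorem 3.1 with $dR(c)=k_b(c)\,dc$ and $F=1$, followed by the uniform entropy maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1). This gives

$$\mathrm E\sup_{f\in\mathcal F}\Big|\mathbb G_n\int k_b(c)f(c,\cdot)\,dc\Big|\lesssim\int_0^1\sqrt{1+H_2(\varepsilon,\tilde{\mathcal F},1)}\,d\varepsilon\lesssim\int_0^1\sqrt{1+H_1(\varepsilon,\mathcal F,1)}\,d\varepsilon,$$

uniformly in $b$ and $n$. For entropy of order $\varepsilon^{-V}$ with $1\le V<2$, van der Vaart and van der Laan (2006, proof of Theorem 2.1) bound this term by $O_P(b^{1/s-1})$ with $V<s<2$, which suffices for their purpose. The display shows that it is in fact $O_P(1)$ whenever the entropy integral is finite.

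**Example (Minimal envelopes).** The envelope $\tilde F$ cannot be replaced by the smallest envelope of $\tilde{\mathcal F}$. Let $\mathcal X$ have $n$ points, let $R$ be uniform on the set $\mathcal Y$ of all subsets of $\mathcal X$, and set $f_A(x,y)=1\{x\in A,\,y=A\}$. These functions have disjoint supports, so that $H_t(\varepsilon,\mathcal F,1)\le\log(1+\varepsilon^{-t})$. On the other hand $\tilde f_A=2^{-n}1_A$, and hence $H_r(\varepsilon,\tilde{\mathcal F},2^{-n})\gtrsim n$ for $\varepsilon\le1/8$, by the Gilbert–Varshamov bound.

## 4 Partitions and Containers

In this section we prove the lemmas on which Theorem 2.1 rests. The first converts a bound on the uniform $L_t$-entropy into a partition with a prescribed precision at each of finitely many points.

**Lemma 4.1** *Let $t\ge1$ and let $\mathcal G$ be a class of real functions with $\sup_QN(1,\mathcal G,L_t(Q))\le e^m$. Let $(x_i:i\in S)$ be finitely many points, not necessarily distinct, and let $h_i\ge16$. Then $\mathcal G$ can be partitioned into at most*

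$$\exp\Big(m+5\sum_{i\in S}h_i^{-t/2}\Big)$$

*sets, within each of which $|f(x_i)-f'(x_i)|\le h_i$ for all $i\in S$.*

**Proof.** We may assume that $S$ is nonempty. Put $b_i=h_i^{t/4}$ and $W=\sum_ib_i^{-2}$, and let $Q=W^{-1}\sum_ib_i^{-2}\delta_{x_i}$. Cover $\mathcal G$ by at most $e^m$ unit balls in $L_t(Q)$. Assign to every $f$ the center $g$ of a ball that contains it, together with the integers

$$z_i=\Big\lfloor\frac{f(x_i)-g(x_i)}{h_i}+\frac12\Big\rfloor .$$

Functions with the same $g$ and $z$ differ by at most $h_i$ at $x_i$.

We have $|f(x_i)-g(x_i)|\ge h_i|z_i|/2$ and $|z_i|^t\ge|z_i|$. Furthermore $b_i^{-2}(h_i/2)^t\ge b_i$, because $h_i\ge16$. Therefore $\sum_ib_i|z_i|\le W\,Q|f-g|^t\le W$. The number of integer vectors with this property is at most

$$e^W\prod_i\sum_{z\in\mathbb Z}e^{-b_i|z|}=e^W\prod_i\Big(1+\frac2{e^{b_i}-1}\Big)\le\exp\Big(W+4\sum_ib_i^{-2}\Big)=e^{5W}.$$

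This proves the lemma. ∎

A family of sets is *hereditary* if it contains all subsets of its members. The next lemma places every member of such a family inside a "container" of small weight, which is determined by a small subset $T$. Containers defined through the occupation probabilities of a hard-core measure appear in Campos and Samotij (2024). We need a weighted version, and give a direct proof.

**Lemma 4.2** *Let $\mathcal K$ be a nonempty hereditary family of subsets of a finite set $D$. Let $\lambda_i>0$ and $0<w_i<1$ for $i\in D$, and suppose that $\sum_{T\in\mathcal K}(2\lambda)^T\le e^\mu$. Then there are sets $E_T\subset D$, for $T\in\mathcal K$, with*

$$\sum_{i\in E_T}\lambda_iw_i\le\mu/\log2,$$

*such that every $A\in\mathcal K$ is contained in $T\cup E_T$ for some $T\in\mathcal K$ with $w^T\ge e^{-\mu}$.*

**Proof.** For $T\subset D$ let $Z(T)$ be the sum of $\lambda^U$ over all $U\subset D\setminus T$ with $T\cup U\in\mathcal K$. All such sets $U$ belong to $\mathcal K$, so that $1\le Z(T)\le e^\mu$ for $T\in\mathcal K$. Define

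$$E_T=\big\{i\in D\setminus T:Z(T\cup\{i\})\ge w_iZ(T)\big\}.$$

Fix $T\in\mathcal K$, and choose one of the sets $U$ at random, with probability $\lambda^U/Z(T)$. Then $\mathrm E\,2^{|U|}\le e^\mu$, and hence $\mathrm E|U|\le\mu/\log2$ by Jensen's inequality. For $i\in E_T$,

$$\mathrm P(i\in U)=\lambda_i\frac{Z(T\cup\{i\})}{Z(T)}\ge\lambda_iw_i .$$

Summing over $i$ gives the bound on $E_T$.

Given $A\in\mathcal K$, let $T$ minimize $Z(T)/w^T$ over the subsets of $A$. Comparison with the empty set gives $1/w^T\le Z(\emptyset)\le e^\mu$. Comparison with $T\cup\{i\}$ shows that every $i\in A\setminus T$ belongs to $E_T$. ∎

The last lemma is the main step. The *oscillation* of a set $\mathcal B\subset\mathbb R^\Omega$ at $i\in\Omega$ is $\sup_{f,g\in\mathcal B}|f_i-g_i|$.

**Lemma 4.3** *Let $\Omega$ and $\mathcal A\subset\mathbb R^\Omega$ be finite and nonempty. For $S\subset\Omega$ let $M(S)$ be the smallest number of cells in a partition of $\mathcal A$ whose cells have oscillation at most 1 at every $i\in S$. Let $0<w_i\le1/64$, let $m\ge1$, and let $J\ge3$ be an integer. Suppose that*

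$$\log M(S)\le m+\sum_{i\in S}w_i^3\quad\text{for all }S\subset\Omega,\qquad\sum_{i\in\Omega}w_i^J\le m. \tag{4.1}$$

*Then $\mathcal A$ can be partitioned into at most $e^{5J(J+1)m}$ sets of oscillation at most 4 at every $i\in\Omega$.*

**Proof.** Say that $\mathcal B\subset\mathcal A$ has *level* $\ell$ if there is a set $D\subset\Omega$ with $\sum_{i\in D}w_i^\ell\le m$ such that $\mathcal B$ has oscillation at most 4 at every $i\notin D$. The set $\mathcal A$ has level $J$, with $D=\Omega$. By (4.1), a set of level 3 can be partitioned into at most $M(D)\le e^{2m}$ sets of the required kind.

We shall show that a set of level $\ell\ge4$ can be partitioned into at most $e^{10\ell m}$ sets of level $\ell-1$. The lemma then follows, because $2+10\sum_{\ell=4}^J\ell\le5J(J+1)$.

Fix $\mathcal B$ of level $\ell\ge4$ and a corresponding set $D$. Let $S$ be a random subset of $D$ that contains each $i$ independently with probability $\pi_i=w_i^{\ell-3}$. By (4.1),

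$$\mathrm EM(S)\le e^m\prod_{i\in D}\big(1+\pi_i(e^{w_i^3}-1)\big)\le\exp\Big(m+2\sum_{i\in D}w_i^\ell\Big)\le e^{3m}. \tag{4.2}$$

For every value of $S$ fix a partition attaining $M(S)$, and call its members $S$-cells. The argument has three steps. First we split $\mathcal B$ into parts whose members deviate from a center only on a set of small weight. Second we bound the generating function of the sets on which the deviations are large. Third we put these sets into containers.

(1). Define

$$d(f,g)=\sum_{i\in D}\pi_i\,1\{|f_i-g_i|>1\},$$

and let $\mathcal N$ be a maximal subset of $\mathcal B$ whose distinct members satisfy $d(f,g)>4m$. Two such members lie in the same $S$-cell only if $S$ misses the set $\{i\in D:|f_i-g_i|>1\}$. This has probability at most $e^{-4m}$.

By the Cauchy–Schwarz inequality, at least $|\mathcal N|^2/M(S)$ ordered pairs from $\mathcal N$, including the diagonal ones, lie in a common $S$-cell. Taking expectations, and using Jensen's inequality and (4.2), we find

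$$|\mathcal N|^2e^{-3m}\le|\mathcal N|+|\mathcal N|^2e^{-4m}.$$

Hence $|\mathcal N|\le e^{4m}/(e^m-1)\le e^{4m}$. By maximality, $\mathcal B$ can be partitioned into sets $\mathcal B_g\ni g$, for $g\in\mathcal N$, such that $d(f,g)\le4m$ for all $f\in\mathcal B_g$.

(2). Fix $g\in\mathcal N$. For $f\in\mathcal B_g$ set

$$A_f=\{i\in D:|f_i-g_i|>2\},\qquad B_f=\{i\in D:|f_i-g_i|>1\}.$$

Let $\mathcal K$ be the hereditary family of all subsets of the sets $A_f$. For every $T\in\mathcal K$ fix a member $f(T)$ of $\mathcal B_g$ with $T\subset A_{f(T)}$. Call $T$ *good* if

$$T\subset S\quad\text{and}\quad\big|S\cap(B_{f(T)}\setminus T)\big|\le8m .$$

These two events are independent. The cardinality in the second has expectation at most $d(f(T),g)\le4m$. By Markov's inequality, $T$ is good with probability at least $\pi^T/2$.

Given $S$, group the good sets $T$ according to the $S$-cell that contains $f(T)$. Let $T$ have the smallest cardinality in its group, and let $U$ be any member of that group. Every $i\in U$ belongs to $S\cap A_{f(U)}$, so that

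$$|f(T)_i-g_i|\ge|f(U)_i-g_i|-1>1.$$

Thus $U$ is a subset of $S\cap B_{f(T)}$, which has at most $|T|+8m$ elements. The group therefore has at most $2^{|T|+8m}$ members, and the sum of $2^{-|U|}$ over the group is at most $2^{8m}$. Adding over the groups gives

$$\sum_{T\text{ good}}2^{-|T|}\le2^{8m}M(S).$$

Taking expectations and using (4.2), we conclude that

$$\sum_{T\in\mathcal K}(\pi/2)^T\le2\cdot2^{8m}e^{3m}\le e^{10m}. \tag{4.3}$$

(3). Apply Lemma 4.2 with $\lambda_i=\pi_i/4$ and $\mu=10m$. Assign to every $f\in\mathcal B_g$ a set $T\in\mathcal K$ with $w^T\ge e^{-10m}$ and $A_f\subset T\cup E_T$, and partition $\mathcal B_g$ according to $T$.

Because $\lambda_i\ge w_i^{\ell-2}$, every assigned set satisfies $\lambda^T\ge e^{-10(\ell-2)m}$. By (4.3) there are at most $e^{10(\ell-1)m}$ such sets. Together with step (1), this gives a partition of $\mathcal B$ into at most $e^{10\ell m}$ parts.

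It remains to check that the part belonging to $g$ and $T$ has level $\ell-1$. Take $D'=T\cup E_T$. At a coordinate $i\in D\setminus D'$ all members of the part satisfy $|f_i-g_i|\le2$. Hence the oscillation of the part is at most 4 everywhere outside $D'$. Furthermore,

$$\sum_{i\in E_T}w_i^{\ell-2}=4\sum_{i\in E_T}\lambda_iw_i\le\frac{40m}{\log2}\le58m,\qquad|T|\le\frac{10m}{\log64}\le3m .$$

Since $w_i\le1/64$, it follows that $\sum_{i\in D'}w_i^{\ell-1}\le61m/64\le m$. ∎

## References

Alon, N., Moshkovitz, G. and Solomon, N. (2019). Traces of hypergraphs. *J. London Math. Soc.* 100, 498–517.

Balogh, J., Morris, R. and Samotij, W. (2015). Independent sets in hypergraphs. *J. Amer. Math. Soc.* 28, 669–709.

Bukh, B. and Goaoc, X. (2019). Shatter functions with polynomial growth rates. *SIAM J. Discrete Math.* 33, 784–794.

Campos, M. and Samotij, W. (2024). Towards an optimal hypergraph container lemma. arXiv preprint.

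Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6, 899–929.

Erdős, P. (1962). On the number of complete subgraphs contained in certain graphs. *Magyar Tud. Akad. Mat. Kutató Int. Közl.* 7, 459–464.

Erdős, P. and Szekeres, G. (1935). A combinatorial problem in geometry. *Compositio Math.* 2, 463–470.

Ghosal, S., Sen, A. and van der Vaart, A. W. (2000). Testing monotonicity of regression. *Ann. Statist.* 28, 1054–1082.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 217–232.

Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.* 152, 37–55.

Rudelson, M. and Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* 164, 603–648.

Saxton, D. and Thomason, A. (2015). Hypergraph containers. *Invent. Math.* 201, 925–992.

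Sherman, R. P. (1994). Maximal inequalities for degenerate $U$-processes with applications to optimization estimators. *Ann. Statist.* 22, 439–459.

van der Vaart, A. W. and van der Laan, M. J. (2006). Estimating a survival distribution with current status data and high-dimensional covariates. *Int. J. Biostat.* 2(1), Article 9.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
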